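\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\suol}{\mathrm{SUOL}}
\newcommand{\fs}{\mathrm{FS}}
\newcommand{\fmv}{\mathrm{FMV}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Xbb}{\mathbb{X}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Ebb}{\mathbb{E}}

\title{Universal Online Learning with Unbounded Losses:\\
A Short Proof, One Set at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Blanchard, Cosson and Hanneke
\cite{bch}: for an unbounded loss and a separable metric input space, a
process admits universal online learning exactly when it almost surely takes
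finitely many values. The difficult step is to show that any other process
visits, with positive probability, infinitely many cells of some countable
measurable partition. We find the cells one at a time. A single averaging
argument gives a set that the process is likely to visit, and whose removal
is likely to leave infinitely many values. Repeating this step proves the
theorem. The construction treats all separable metric spaces at once and needs
no distance estimates, summable error bounds or Borel--Cantelli lemma.
\end{abstract}

\section{Introduction}

\paragraph{Online learning.}
A learner receives inputs $X_1,X_2,\ldots$ from a stochastic process $\Xbb$ on
a space $\Xcal$. After seeing $X_t$ it predicts the label $Y_t=f^*(X_t)$, and
is then told the answer. It is \emph{universally consistent} under $\Xbb$ if,
for every measurable target $f^*$, its average loss tends to zero almost
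surely.

\paragraph{Universal online learning.}
Hanneke \cite{hanneke} introduced the class $\suol$ of processes under which
some learner is universally consistent, and called a learner
\emph{optimistically universal} if it succeeds under all of them. For
unbounded losses he characterized $\suol$ by a condition on measurable
partitions, called $\fmv$ below. His Open Problem~4 asked whether this
condition forces the process to take finitely many values. Blanchard, Cosson
and Hanneke \cite{bch} proved that it does. Related work treats bounded losses
\cite{blanchard}, adversarial responses \cite{bj}, and restricted target
classes with i.i.d.\ data \cite{thk}. We are not aware of a proof of the
theorem other than the one in \cite{bch}.

\paragraph{Summary of contributions.}
We give a simpler, self-contained proof of that theorem in its full
generality. We also write $\Xbb$ for the random set $\{X_t:t\ge1\}$, and $\#$
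for cardinality.

\medskip\noindent\textbf{Condition FS}\quad
\emph{A process $\Xbb$ belongs to $\fs$ (finite support) if $\#\Xbb<\infty$
almost surely.}

\begin{theorem}[\cite{bch}]\label{thm:suol}
If $\Xcal$ is a separable metric space and the loss is unbounded, then
$\suol=\fs$.
\end{theorem}

\begin{theorem}[\cite{bch}]\label{thm:memo}
Under the same assumptions, memorization is optimistically universal.
\end{theorem}

Our contribution is the proof of $\fmv=\fs$, the main technical result of
\cite{bch}. It is a probabilistic version of the fact that one can remove a
point from an infinite set and still have an infinite set.

\paragraph{Outline of paper.}
Section~\ref{sec:prelim} gives the definitions, the two standard links between
learning and the set $\Xbb$, and a comparison with earlier arguments.
Section~\ref{sec:main} contains the whole proof of $\fmv=\fs$.
Section~\ref{sec:conclusion} discusses what is assumed about the input space.

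\section{Background and Preliminaries}\label{sec:prelim}

\subsection{Formal setup}

\paragraph{Spaces and loss.}
The input space $\Xcal$ is a separable metric space with its Borel
$\sigma$-algebra, and $\Xbb=(X_t)_{t\ge1}$ is an arbitrary process on it.
Labels lie in a measurable space $\Ycal$. The loss $\ell:\Ycal^2\to[0,\infty)$
is measurable and unbounded, and for some constant $c_\ell>0$ it satisfies
\[
 \ell(y,y)=0,\qquad
 \ell(y',y'')\le c_\ell\bigl(\ell(y,y')+\ell(y,y'')\bigr)
 \qquad(y,y',y''\in\Ycal).
\]

\paragraph{Learning rules and consistency.}
A learning rule is a sequence of measurable maps $f_t$ producing the
predictions $\hat Y_t=f_t((X_s)_{s<t},(Y_s)_{s<t},X_t)$, where $Y_s=f^*(X_s)$.
Its long-run loss is
\[
 \Lcal_\Xbb(f_\cdot,f^*)
 =\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\ell(\hat Y_t,Y_t).
\]
Thus $\Xbb\in\suol$ means that there is a rule such that, for each measurable
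$f^*:\Xcal\to\Ycal$, this quantity is almost surely zero. The
\emph{memorization} rule predicts $Y_s$ if $X_t=X_s$ for some $s<t$, and a
fixed label $y_0$ otherwise.

\medskip\noindent\textbf{Condition FMV} \cite{hanneke}\quad
\emph{A process $\Xbb$ belongs to $\fmv$ (finite measurable visits) if, for
each countable measurable partition of $\Xcal$, it almost surely meets only
finitely many cells.}

\paragraph{Outline of the proof.}
The inclusions $\fs\subset\fmv$ and $\fs\subset\suol$ are easy. For the
converses, we show that every process outside $\fs$ has the following
property:
\begin{equation}\label{eq:star}\tag{$\star$}
 \begin{gathered}
 \text{there are $c>0$ and disjoint measurable sets
 $A_1,A_2,\ldots\subset\Xcal$}\\
 \text{such that $\Pbb(\Xbb\cap A_k\neq\emptyset)>c$ for every $k$.}
 \end{gathered}
\end{equation}
This property rules out both $\fmv$ and $\suol$. In each case we use Fatou's
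inequality for events: if $\Pbb(F_k)\ge a$ for all $k$, then
\begin{equation}\label{eq:fatou}
 \Pbb(\text{infinitely many $F_k$ occur})
 =\lim_{m\to\infty}\Pbb\Bigl(\bigcup_{k\ge m}F_k\Bigr)\ge a.
\end{equation}

\subsection{Sufficient condition for SUOL}

\begin{proposition}[\cite{bch}]\label{prop:suff}
Memorization is universally consistent under each $\Xbb\in\fs$.
\end{proposition}

\begin{proof}
The rule can only incur a loss at the first appearance of an input. Its total
loss over all rounds is therefore $\sum_{x\in\Xbb}\ell(y_0,f^*(x))$, which is
almost surely a finite sum.
\end{proof}

\subsection{Necessary condition for SUOL}

\begin{proposition}[after \cite{hanneke}]\label{prop:nec}
A process satisfying \eqref{eq:star} does not belong to $\suol$.
\end{proposition}

This is the special case of Hanneke's inclusion $\suol\subset\fmv$ that we
need, and the idea is his. Label each $A_k$ by a coin toss between two very
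distant values. The learner has to guess the coin when it first enters $A_k$,
and one wrong guess raises its average loss to at least $1$.
Appendix~\ref{app:nec} gives the complete proof.

\subsection{Remarks on the construction}

For a deterministic infinite set $\Xbb$, property \eqref{eq:star} is obtained
by removing its points one by one. For a random set it is less clear what to
remove. Take $X_t=Z+1/t$ with $Z$ uniform on $[0,1]$. A fixed point is almost
surely missed. A half-line $(-\infty,a]$, if visited, contains all but finitely
many values of the process. We need a set spread out enough to be visited, and
sparse enough to spare infinitely many values.

\paragraph{The earlier proof.}
In \cite{bch}, an infinite sequence of sparse random sets $B_k$ is drawn all at
once. Each $B_k$ is tuned to a time horizon and a separation scale, chosen so
that the failure probabilities are summable. The Borel--Cantelli lemma shows
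that the process visits all but finitely many $B_k$. Since these sets overlap,
a point is assigned to the last one containing it, and a second estimate shows
that the process avoids the points for which there is no last one. This is
done first on $[0,1]$, and then on separable metric spaces with the help of a
covering lemma.

\paragraph{What changes here.}
We keep from \cite{bch} the idea that a sparse random union of small cells
meets any set occupying many cells. We add the observation that, in a
\emph{finite} partition, one cell already contains infinitely many of the
values, and a sparse union probably spares that cell. We can therefore fix one
deterministic set, delete it, and face the original problem again. The sets
obtained are disjoint by construction and no limiting set has to be analyzed.
The horizons, scales, summability conditions and covering lemma all become
unnecessary.

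Tsirelson \cite{tsirelson} uses a similar pattern for a different problem: he
preserves the uncountability of a projection of a random compact set through
successive random choices on fine grids. Counting points by counting occupied
cells is standard for point processes; see \cite[Lemma~2.3]{herriger}, where
it is attributed to Leadbetter. We use no result from these papers.

\section{Main Result}\label{sec:main}

\begin{theorem}[Main Result]\label{thm:main}
On a separable metric space, every process outside $\fs$ satisfies
\eqref{eq:star}. Consequently $\fmv=\fs$.
\end{theorem}

By Proposition~\ref{prop:nec} this gives $\suol\subset\fs$.
Theorems~\ref{thm:suol} and~\ref{thm:memo} then follow from
Proposition~\ref{prop:suff}.

\begin{proof}
Let $\Xbb\notin\fs$ and fix $0<c<\Pbb(\#\Xbb=\infty)$. Call a measurable set
$R\subset\Xcal$ \emph{rich} if
\[
 \Pbb\bigl(\#(\Xbb\cap R)=\infty\bigr)>c.
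\]

\begin{lemma}\label{lem:remove}
Every rich set $R$ has a measurable subset $A$ such that
$\Pbb(\Xbb\cap A\neq\emptyset)>c$ and $R\setminus A$ is rich.
\end{lemma}

The space $\Xcal$ is rich. For $k=1,2,\ldots$, let $A_k$ be given by the lemma
applied to the rich set $\Xcal\setminus(A_1\cup\dots\cup A_{k-1})$. This proves
\eqref{eq:star}. By \eqref{eq:fatou}, $\Xbb$ meets infinitely many $A_k$ with
probability at least $c$. These sets and the complement of their union form a
countable measurable partition, so $\Xbb\notin\fmv$. Conversely
$\fs\subset\fmv$, since a finite set meets finitely many cells.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:remove}]
Write $S=\Xbb\cap R$ and $E=\{\#S=\infty\}$. Let $U_1,U_2,\ldots$ be a
countable base of open sets of $\Xcal$. Split $R$ into at most $2^n$ cells
according to membership in $U_1,\ldots,U_n$, and let $N_n$ be the number of
cells that meet $S$. Any finitely many distinct points lie in distinct cells
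once $n$ is large, so $N_n\to\#S$. (For any measurable $R$, this also shows
that $\#(\Xbb\cap R)$ is a random variable.)

Choose $p\in(0,1)$ with $(1-p)\Pbb(E)>c$. Select each cell with probability
$p$, independently of the other cells and of $\Xbb$, and let $A$ be the union
of the selected cells. Fix a realization of $\Xbb$ in $E$.
\begin{itemize}
\item Some cell contains infinitely many points of $S$. Hence $S\setminus A$
is infinite unless that cell is selected, which has probability $p$.
\item The set $A$ misses $S$ with probability $(1-p)^{N_n}$.
\end{itemize}
By a union bound and bounded convergence,
\[
 \Pbb\bigl(S\cap A\neq\emptyset\text{ and }\#(S\setminus A)=\infty\bigr)
 \ \ge\ \Ebb\Bigl[\mathbf 1_E\bigl(1-p-(1-p)^{N_n}\bigr)\Bigr]
 \ \xrightarrow[n\to\infty]{}\ (1-p)\Pbb(E)>c.
\]
Fix $n$ for which the left side exceeds $c$. That side is a weighted average
over the finitely many possible values of $A$, so the same probability exceeds
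$c$ for one deterministic $A$. This set has both required properties.
\end{proof}

\section{Conclusion and Open Directions}\label{sec:conclusion}

The equalities $\suol=\fmv=\fs$ come down to one step, Lemma~\ref{lem:remove},
which returns its own hypothesis with the same constant $c$. The metric served
only to supply countably many measurable sets $U_i$ that separate points. The
proof therefore applies unchanged to any measurable space with such a family.

Some assumption on the space is needed. Give $[0,1]$ the $\sigma$-algebra of
countable and co-countable sets, and let the $X_t$ be i.i.d.\ uniform. Each
countable measurable partition has a co-countable cell, which almost surely
contains the whole process. So $\Xbb\in\fmv$, although its values are almost
surely distinct. We have not tried to characterize the measurable spaces on
which $\fmv=\fs$.

\appendix

\section{Proof of Proposition~\ref{prop:nec}}\label{app:nec}

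We follow the random labeling argument of \cite{hanneke}, as presented in
\cite[Appendix~B]{bch}. The uniform bound in \eqref{eq:star} removes its
Borel--Cantelli step.

Fix a learning rule. Let $\tau_k=\inf\{t:X_t\in A_k\}$, with
$\inf\emptyset=\infty$. By \eqref{eq:star} there is an integer $T_k$ with
$\Pbb(\tau_k\le T_k)>c$. Since the loss is unbounded, there are labels with
$\ell(y_{k,0},y_{k,1})\ge2c_\ell T_k$. The relaxed triangle inequality gives
\begin{equation}\label{eq:far}
 \max\{\ell(y,y_{k,0}),\,\ell(y,y_{k,1})\}\ge T_k
 \qquad\text{for all }y\in\Ycal.
\end{equation}
Let $\sigma=(\sigma_k)_{k\ge1}$ be independent fair bits, independent of
$\Xbb$. Define the target $f^*_\sigma$ to be $y_{k,\sigma_k}$ on $A_k$ and
$y_0$ outside $\bigcup_kA_k$. The map $(\sigma,x)\mapsto f^*_\sigma(x)$ is
measurable. Run the rule on this target and consider the events
\[
 F_k=\bigl\{\tau_k\le T_k\text{ and }
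 \ell(\hat Y_{\tau_k},Y_{\tau_k})\ge T_k\bigr\}.
\]
Condition on $\Xbb$ and $(\sigma_j)_{j\neq k}$, and suppose $\tau_k\le T_k$. No
input before time $\tau_k$ lies in $A_k$, so $\hat Y_{\tau_k}$ is determined,
while $Y_{\tau_k}=y_{k,\sigma_k}$. By \eqref{eq:far}, at least one of the two
values of $\sigma_k$ makes $F_k$ occur. Hence $\Pbb(F_k)\ge c/2$, and by
\eqref{eq:fatou} infinitely many $F_k$ occur with probability at least $c/2$.

On $F_k$, the average loss at time $\tau_k$ is at least $T_k/\tau_k\ge1$. The
finite times $\tau_k$ are distinct because the $A_k$ are disjoint. Therefore
\[
 \Pbb\bigl(\Lcal_\Xbb(f_\cdot,f^*_\sigma)\ge1\bigr)\ge c/2.
\]
By Fubini's theorem the same bound holds for some fixed $\sigma$, so the rule
is not universally consistent under $\Xbb$. For a randomized rule the proof is
the same, with $\sigma$ independent of the pair formed by $\Xbb$ and the rule's
internal randomness, and with the conditioning on that pair. \qed

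\end{document}
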